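# On the Optimal Accuracy for Severely Ill-Posed Problems with a Locally Perturbed Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under iterated logarithmic source conditions, with errors $h$ in the operator and $\delta$ in the right-hand side, the Tikhonov method has accuracy $O((\ln_K(1/(h+\delta)))^{-p})$, where $\ln_K$ is the $K$-fold logarithm. We study how far this can be improved for operators $\exp(-W(\sqrt L))$. Here $W$ is a regular increasing function, and $L$ is a second-order elliptic operator on a closed manifold of dimension at least two, whose coefficient error is confined to a known set $D$ with non-empty interior. If $\int^\infty W(\tau)\tau^{-2}d\tau$ converges, no method has a better order. If it diverges and $D$ traps no geodesic, we find the exact order of the optimal error for $\delta=0$. For $W=\mathrm{const}+\tau^\beta$, $\beta\ge1$, this order contains exactly one logarithm less, and it is a power of $h$ when $K=1$. For these $W$ and $D$ and for $\delta>0$, an explicit linear method is order-optimal if $\beta=1$ or $K\ge2$. The Tikhonov method misses the improvement for every choice of its parameter. An example on the sphere shows that the geometric condition cannot be omitted.

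**Keywords:** severely ill-posed problems, perturbed operator, lower bounds, quasi-analyticity, geometric control condition.

**AMS Subject Classification:** 47A52; 65J20; 35R25.

## 1 Statement of Problem

We consider an equation $Ax=y$ with a compact injective operator. Its solution is assumed to lie in the set
$$M^K_{p,\rho}(A)=\{(\ln_K(A^*A)^{-1})^{-p}v:\ \|v\|\le\rho\},\qquad p,\rho>0,\quad K=1,2,\dots,$$
where $\ln_0t=t$ and $\ln_Kt=\ln\ln_{K-1}t$. Put $\Lambda(\varepsilon)=(\ln_K(1/\varepsilon))^{-p}$ and $\Lambda(0)=0$. Solodky and Myleiko [15] showed that, when $A$ and $y$ are known with errors $h$ and $\delta$, the Tikhonov method with the balancing principle has accuracy
$$O(\Lambda(h+\delta)).\tag{1.1}$$

The two errors enter (1.1) in the same way. In heat conduction and potential theory, however, the operator error often comes from one part of the medium whose properties are known imprecisely. We ask whether (1.1) can then be improved.

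Let $\Sigma$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$. We work in the real space $L^2(\Sigma)$. Fix a closed set $D\subset\Sigma$ with non-empty interior and an integer $r\ge0$. For $0\le h\le1/2$ let $\mathcal L_h$ consist of the operators
$$L=-\operatorname{div}((I+a)\nabla)+1+q,\qquad \|a\|_{C^r}\le h,\quad\|q\|_{C^r}\le h,\tag{1.2}$$
where the symmetric tensor $a$ and the function $q$ are smooth and vanish outside $D$. Put
$$B=\sqrt L,\qquad A=A_L=e^{-W(B)}.$$
The eigenvalues of $B$ will be called frequencies. The available operators are $L_0=1-\Delta$, $B_0=\sqrt{L_0}$ and $A_0=e^{-W(B_0)}$.

The function $W$ is continuous and increasing on $[0,\infty)$. It has two continuous, polynomially bounded derivatives on $[1/2,\infty)$, and
$$W(2\tau)\le CW(\tau),\qquad W(\tau)/\ln\tau\to\infty\ \ (\tau\to\infty),\qquad\ln_{K-1}(2W(0))\ge1.$$
The last condition ensures the normalization of $\|A\|$ used in [15]. The main example is
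$$W(\tau)=w+\tau^\beta,\qquad\beta>0,\tag{1.3}$$
with a sufficiently large constant $w$. The case $\beta=2$ is the backward heat problem. The case $\beta=1$ is the downward continuation of a bounded solution of $u_{tt}=Lu$ in $\Sigma\times(0,\infty)$.

We shall see that $\|A-A_0\|\le Ch$, so (1.1) applies. The source set is
$$M^K_{p,\rho}(A)=\{\psi(B)v:\|v\|\le\rho\},\qquad\psi(\tau)=(\ln_{K-1}(2W(\tau)))^{-p}.$$
The optimal error is
$$E(h,\delta)=\inf_{\mathcal R}\sup\{\|x-\mathcal R(y_\delta)\|:\ L\in\mathcal L_h,\ x\in M^K_{p,\rho}(A_L),\ \|A_Lx-y_\delta\|\le\delta\},$$
where the infimum is taken over all maps $\mathcal R:L^2(\Sigma)\to L^2(\Sigma)$.

Our results involve two conditions.

**(Q)** $\int_1^\infty W(\tau)\tau^{-2}d\tau=\infty$.

**(G)** The lengths of the geodesic segments contained in $D$ (not necessarily minimizing) are bounded.

For (1.3), condition (Q) means $\beta\ge1$. Condition (G) holds for small balls and for spherical caps smaller than a hemisphere.

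We prove that (1.1) is unimprovable when (Q) fails. Under (Q) and (G) we prove that
$$E(h,0)\asymp\Omega(h):=\max_{0\le\tau\le1/h}h\tau\psi(\tau).$$
We set $\Omega(0)=0$. In the case (1.3),
$$\Omega(h)\asymp\begin{cases}h^{\min(1,\beta p)},&K=1,\\ (\ln_{K-1}(1/h))^{-p},&K\ge2.\end{cases}\tag{1.4}$$
For (1.3) and $K=1$ we obtain the following exact orders of $E(h,0)$.

| Set $D$ | $\beta<1$ | $\beta\ge1$ |
|---|---|---|
| $D=\Sigma$ | $\ln^{-p}(1/h)$ | $\ln^{-p}(1/h)$ |
| $D\ne\Sigma=\mathbb S^2$ contains a band around the equator | $\ln^{-p}(1/h)$ | $\ln^{-\beta p}(1/h)$ |
| $D$ satisfies (G) | $\ln^{-p}(1/h)$ | $h^{\min(1,\beta p)}$ |

Thus a local operator error becomes much less harmful once the problem is *sufficiently* ill-posed.

Let us recall the earlier work. Optimal logarithmic rates for exact operators go back to Mair [12] and Hohage [5]. Optimal methods for perturbed operators were studied by Tanana [17], and bounds for severely ill-posed problems with such operators are given in [5, 15, 18]. These works do not use the location of the error.

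The closest results that do use it concern coefficient identification. A final temperature can determine a coefficient that is known on an open subset, even if the initial temperature is unknown. See the results of Klibanov surveyed in [8, Section 2.4], and Choulli and Yamamoto [3], who treat a zeroth-order coefficient under sign conditions. Lemma 3 below is a version of the analytic continuation in time behind such results. In our setting the principal coefficients are uncertain too, there is no sign condition, and even exact data need not determine $x$. To our knowledge, the optimal error in this setting has not been found before.

Below, $c,C>0$ and the exponent $k$ depend only on $\Sigma,D,r,W,K,p,\rho$ and may change from line to line. The levels $h,\delta$ are sufficiently small.

## 2 The Wave Equation Outside the Perturbation

If $D\ne\Sigma$, fix $s_0>0$ such that
$$\omega=\{z:\operatorname{dist}(z,D)>s_0\}$$
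is non-empty. Under (G), choose $S>1$ so that $D$ contains no geodesic segment of length $S-1$. By compactness of the unit tangent bundle, we can then take $s_0$ so small that every such segment meets $\omega$.

We use two known inequalities. Under (G), the observability theorem for waves [1, 14] (see also [11]) gives
$$\|f\|^2\le C\int_0^S\|1_\omega\cos(sB_0)f\|^2ds,\qquad f\in L^2(\Sigma).\tag{2.1}$$
For any non-empty open $\omega$, a combination $f$ of eigenfunctions of $B_0$ with frequencies at most $N$ satisfies [7]
$$\|f\|\le Ce^{CN}\|1_\omega f\|.\tag{2.2}$$

We also use finite speed of propagation: $\cos(sB_0)f$ is supported within distance $|s|$ of the support of $f$. Its application to functions of $B$ follows Cheeger, Gromov and Taylor [2].

**Lemma 1.** *If $L\in\mathcal L_h$ and $|s|\le s_0$, then $1_\omega\cos(sB)=1_\omega\cos(sB_0)$. Consequently, $1_\omega b(B)=1_\omega b(B_0)$ for every even continuous integrable function $b$ whose Fourier transform is supported in $[-s_0,s_0]$.*

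*Proof.* Let $f\in C_c^\infty(\omega)$. For $|s|\le s_0$ the function $u=\cos(sB_0)f$ vanishes near $D$, so it solves $u_{ss}+Lu=0$. Hence $u=\cos(sB)f$. Taking adjoints gives the first assertion, and Fourier inversion gives the second. □

**Lemma 2.** *Let $L\in\mathcal L_h$ and $x\in M^K_{p,\rho}(A_L)$, and write $H^2=H^2(1/2,\infty)$. Then*
$$\|(\cos(sB)-\cos(sB_0))x\|\le C(1+|s|)\Omega(h),\tag{2.3}$$
$$\|(F(B)-F(B_0))x\|\le C\|F\|_{H^2}\Omega(h),\tag{2.4}$$
$$\|F(B)-F(B_0)\|\le Ch\|\tau^2F\|_{H^2}.\tag{2.5}$$
*In particular, $\|A-A_0\|\le Ch$.*

*Proof.* By (1.2), $|((L-L_0)u,v)|\le h\|B_0u\|\|B_0v\|$. Hence $B\ge1/\sqrt2$ and $\|B_0^{-1}(L-L_0)u\|\le2h\|Bu\|$. The Duhamel formula
$$(\cos(sB)-\cos(sB_0))f=\int_0^s\sin((s-t)B_0)B_0^{-1}(L_0-L)\cos(tB)f\,dt$$
therefore gives
$$\|(\cos(sB)-\cos(sB_0))f\|\le2h|s|\|Bf\|.\tag{2.6}$$
Split $x=x'+x''$, where $x'$ contains the frequencies of $B$ up to $1/h$. Both $h\|Bx'\|$ and $\|x''\|$ are at most $\rho\Omega(h)$. This proves (2.3).

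Extending $F$ to an even function in $H^2(\mathbb R)$, we can write
$$F(\tau)=\int g(s)\cos(s\tau)\,ds,\qquad\int(1+|s|)|g(s)|\,ds\le C\|F\|_{H^2}.$$
Now (2.3) yields (2.4), and (2.6) yields $\|(F(B)-F(B_0))f\|\le Ch\|F\|_{H^2}\|Bf\|$. Apply the last bound to $F_1=\tau^2F$ in the identity
$$F(B)-F(B_0)=(F_1(B)-F_1(B_0))L^{-1}+F_1(B_0)L_0^{-1}(L_0-L)L^{-1}.$$
This gives (2.5). □

## 3 Auxiliary Statements

The function $\psi$ decreases, $\psi\le1$, and $\psi(\tau)\le C\psi(2\tau)$. Hence
$$\psi(N)/\psi(\tau)\le C(1+\tau/N)^k,\qquad N\ge1,\ \tau\ge0.\tag{3.1}$$
Moreover, $W(N)\le C\ln(1/\varepsilon)$ implies $\psi(N)\ge c\Lambda(\varepsilon)$ for small $\varepsilon$.

We need three more classical facts.

**(F1)** Let $\chi\ge0$ be smooth and not identically zero. For all large $R$ there is an eigenfunction $e$ with $B_0e=Ne$, $\|e\|=1$, $R<N\le2R$ and $(\chi e,e)\ge c(\chi)>0$. This follows by averaging from the local Weyl law [6], which states that $\sum_{\tau_j\le R}e_j(z)^2\sim c_dR^d$ uniformly in $z$.

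**(F2)** (Levinson; see [10, Chapter VII].) Assume (Q). If a signed measure $\nu$ on $\mathbb R$ satisfies $\int e^{W(|\tau|)}d|\nu|<\infty$ and its Fourier transform vanishes on an interval, then $\nu=0$.

**(F3)** (Paley and Wiener; see [10, Chapter IV].) Assume that (Q) fails. For each $\varepsilon>0$ there is an even continuous function $b$, with Fourier transform supported in $[-\varepsilon,\varepsilon]$, such that $b(0)=1$ and $0\le b(\tau)\le C_\varepsilon e^{-2W(2|\tau|)}$.

Call $x_1,x_2$ an *indistinguishable pair* if there are $L_1,L_2\in\mathcal L_h$ such that $A_{L_1}x_1=A_{L_2}x_2$ and $\|\psi(B_i)^{-1}x_i\|\le C$. Multiplying the pair by $\rho/C$ and using the triangle inequality, we get
$$E(h,0)\ge c\|x_1-x_2\|.\tag{3.2}$$

We also note a simple construction. If $g$ is smooth, vanishes outside $D$ and satisfies $\|g\|_{C^{r+2}}\le ch$, then
$$L=L_0+\frac{\Delta g}{1+g}\in\mathcal L_h,\qquad L(1+g)=1+g.\tag{3.3}$$
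Thus $A_L(1+g)=\sigma(1+g)$, where $\sigma=e^{-W(1)}$.

**Lemma 3.** *Assume (Q) and $D\ne\Sigma$. If $L_1,L_2\in\mathcal L_h$ and $A_{L_1}x_1=A_{L_2}x_2$, then $1_\omega F(B_1)x_1=1_\omega F(B_2)x_2$ for every bounded continuous $F$.*

*Proof.* Let $y$ be the common right-hand side and let $f\in L^2(\omega)$. For $i=1,2$ define an even measure $\nu_i$ by requiring $\int F(|\tau|)d\nu_i=(F(B_i)y,f)$ for all bounded continuous $F$. By the Cauchy–Schwarz inequality,
$$\int e^{W(|\tau|)}d|\nu_i|\le\|x_i\|\|f\|.$$
The Fourier transform of $\nu_i$ is $(\cos(sB_i)y,f)$. By Lemma 1 it does not depend on $i$ when $|s|\le s_0$. Hence $\nu_1=\nu_2$ by (F2). It remains to integrate $F(|\tau|)e^{W(|\tau|)}$. □

The next three lemmas contain the lower bounds.

**Lemma 4.** *If (Q) fails or $D=\Sigma$, then $E(h,0)\ge c\Lambda(h)$.*

*Proof.* Fix $\chi$ as in (F1) and $\varepsilon>0$ so that the closed $\varepsilon$-neighbourhood of the support of $\chi$ lies in $D$. Define $R$ by $W(R)=4\ln(1/h)$, and take $e,N$ from (F1). Then $N=h^{-o(1)}$ and $\psi(N)\ge c\Lambda(h)$.

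We construct a function $f$ vanishing outside $D$ such that, with $u=A_0^{-1}f$,
$$\|f\|_{C^{r+2}}\le CN^k,\qquad\|u\|\ge ce^{W(N)},\qquad\|\psi(B_0)^{-1}u\|\le C\|u\|/\psi(N).\tag{3.4}$$
If $D=\Sigma$, take $f=e$. If (Q) fails, take $b$ from (F3) and put
$$f=\big(b(B_0-N)+b(B_0+N)\big)(\chi e).$$
Finite speed of propagation shows that $f$ vanishes outside $D$. The first bound in (3.4) follows from the Sobolev embedding, since $b$ is bounded. The second follows from $(u,e)\ge e^{W(N)}(\chi e,e)$. For $\tau\ge2N$ we have $b(\tau\pm N)\le Ce^{-2W(\tau)}$, and $e^{-W}/\psi$ is bounded. Hence $\|\psi(B_0)^{-1}u\|\le\|u\|/\psi(2N)+C$, which gives the third.

Put $g=\psi(N)f/\|u\|$. Then $\|g\|_{C^{r+2}}\le Ch^3$, and we take $L$ from (3.3). The functions
$$x_1=\sigma^{-1}+\psi(N)u/\|u\|,\qquad x_2=\sigma^{-1}(1+g)$$
satisfy $A_0x_1=A_Lx_2=1+g$. They form an indistinguishable pair at distance at least $\psi(N)-Ch^3$. Now apply (3.2). □

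For the second bound we move the medium along the level sets of $y$. This leaves $y$ unchanged but moves $x$. Changes of variables are a familiar source of non-uniqueness in the anisotropic conductivity problem, an observation of Tartar reported in [9].

**Lemma 5.** *For all $W$ and $D$ as in Section 1, $E(h,0)\ge c\Omega(h)$.*

*Proof.* Choose a coordinate ball $U=\{|z|\le1\}$ in the interior of $D$ on which the volume is a constant multiple of $dz$. Finite sums of eigenfunctions are dense in $C^1(\Sigma)$. Fix such a sum $y^0$ within $1/10$ of $1-|z|^2$ in $C^1(U)$, and put $x^0=A_0^{-1}y^0$.

Let $\eta$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For smooth $y$ close to $y^0$, define a vector field on $U$ by
$$\xi[y]=\eta(y)\big((\partial_1y)\partial_2-(\partial_2y)\partial_1\big).$$
It vanishes near $\partial U$, and we extend it by zero. It is divergence-free and annihilates $y$. The first component of $\xi^0=\xi[y^0]$ is non-zero at $(0,1/2,0,\dots,0)$.

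Take a smooth $\chi$, supported inside $U$ and non-zero at this point, and put $f_N=\chi\cos(Nz_1)$. For large $N$,
$$\|\xi^0f_N\|\ge cN,\qquad\|B_0^jf_N\|\le C_jN^j\quad(j=0,1,\dots).$$
Set
$$x^\pm=x^0\pm\psi(N)f_N,\qquad y^\pm=A_0x^\pm,\qquad\xi^\pm=\xi[y^\pm].$$
By (3.1), $\|\psi(B_0)^{-1}x^\pm\|\le C$. Since $f_N\to0$ weakly and $A_0$ is infinitely smoothing, $A_0f_N\to0$ in every $C^j$. Hence $\xi^\pm-\xi^0=o(\psi(N))$ in every $C^j$. It follows that
$$\xi^+x^+-\xi^-x^-=(\xi^+-\xi^-)x^0+\psi(N)(\xi^++\xi^-)f_N$$
has norm at least $cN\psi(N)$ for all $N\ge N_0$. So for one of the two signs, which we now omit,
$$\|\xi x\|\ge cN\psi(N).$$

Let $N$ maximize $\tau\psi(\tau)$ on $[N_0,1/h]$. Then $N\psi(N)\ge c$ and $hN\psi(N)\ge c\Omega(h)$. In particular,
$$\|\xi^2x\|\le C(1+N^2\psi(N))\le CN^2\psi(N).$$

Let $T_t$ denote composition with the flow of $\xi$ at time $t$. The flow preserves volume, so $T_t$ is orthogonal. The operator $L=T_tL_0T_t^{-1}$ has the form (1.2) with $q=0$, with $a$ supported in $U$, and with $\|a\|_{C^r}\le Ct$. Take $t=c_1h$, where $c_1$ is a small constant. Then $L\in\mathcal L_h$ and
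$$A_LT_tx=T_ty=y,\qquad\|\psi(B)^{-1}T_tx\|=\|\psi(B_0)^{-1}x\|.$$
Thus $x,T_tx$ is an indistinguishable pair. Since $tN\le c_1$, the Taylor formula gives
$$\|T_tx-x\|\ge t\|\xi x\|-\tfrac12t^2\|\xi^2x\|\ge chN\psi(N)\ge c\Omega(h).\qquad\square$$

The third bound uses spherical harmonics concentrated at the equator, which are the standard obstruction to (2.1). We reverse the sign of such a harmonic near the equator by an exponentially small change of the medium. We then restore the right-hand side exactly, using Moser's deformation of volume forms [13].

**Lemma 6.** *Let $\Sigma=\mathbb S^2$, let $D$ contain a neighbourhood of the equator, and let $W(\tau)\ge\tau$. Then $E(h,0)\ge c\psi(\ln(1/h))$.*

*Proof.* Let $\theta,\varphi$ be colatitude and longitude, and let $D$ contain the band $|\theta-\pi/2|\le\theta_0$, where $0<\theta_0<\pi/2$. Call a quantity depending on a large integer $n$ *negligible* if each of its $C^j$ norms is $O(e^{-cn})$. Put
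$$Z=P_n(\cos\theta),\qquad Y=c_n\sin^n\theta\cos n\varphi,\qquad N^2=n(n+1)+1,$$
where $P_n$ is the Legendre polynomial and $\|Y\|=1$, so that $c_n=O(n)$. Both functions have frequency $N$, and $Y$ is negligible for $|\theta-\pi/2|\ge\theta_0/2$.

*Step 1. Changing the eigenfunction.* Away from the poles, the Laplace formula [16, Theorem 8.21.2] reads
$$Z=\Big(\frac2{\pi n\sin\theta}\Big)^{1/2}\cos\big((n+\tfrac12)\theta-\tfrac\pi4\big)+O(n^{-3/2}).$$
By the mean value theorem, each fixed interval contains a point with $|Z_\theta|\ge1$ once $n$ is large. The Bernstein inequality gives $|Z_{\theta\theta}|\le n^2$. So the region $\theta_0/2<|\theta-\pi/2|<\theta_0$ contains two annuli of width $n^{-2}$, one on each side of the equator, on which $|Z_\theta|\ge1/2$.

Choose $\chi(\theta)\in[0,1]$ equal to $1$ between the annuli and to $0$ beyond them, with $\chi^{(j)}=O(n^{2j})$. Put
$$u=Z+Y,\qquad\tilde u=u-\gamma\chi Y,\qquad\gamma=2(\chi Y,Y)/\|\chi Y\|^2.$$
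Then $\gamma\to2$, both functions have mean zero, and for large $n$
$$\|\tilde u\|=\|u\|,\qquad\|u-\tilde u\|\ge1.$$

The function $(\Delta+n(n+1))\tilde u$ has the form $F(\theta)\cos n\varphi$, where $F$ is negligible and supported in the annuli. It equals $\operatorname{div}V$ with $V=n^{-1}F(\theta)\sin(n\varphi)\partial_\varphi$. On the annuli the vector $v=\nabla\tilde u$ satisfies $|v|\ge1/4$. Define there
$$\tilde a=-\frac{V\otimes v+v\otimes V}{|v|^2}+\frac{\langle V,v\rangle\,v\otimes v}{|v|^4},$$
and put $\tilde a=0$ elsewhere. This tensor is smooth, symmetric and negligible, and $\tilde a\nabla\tilde u=-V$. Hence $\tilde L=-\operatorname{div}((I+\tilde a)\nabla)+1$ satisfies
$$\tilde L1=1,\qquad\tilde L\tilde u=N^2\tilde u.$$

*Step 2. Restoring the right-hand side.* Put $x=\sigma^{-1}+\psi(N)u$ and $\tilde x=\sigma^{-1}+\psi(N)\tilde u$. Then
$$y=A_0x=1+\varepsilon u,\qquad\tilde y=A_{\tilde L}\tilde x=1+\varepsilon\tilde u,\qquad\varepsilon=\psi(N)e^{-W(N)}\le e^{-n}.$$
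Both $y$ and $\tilde y$ exceed $1/2$. The function $f=y^2-\tilde y^2$ is negligible, is supported in the band, and has mean zero. Let $\bar f(\theta)$ be its average in $\varphi$. The field
$$V_1=\Big(\frac1{\sin\theta}\int_0^\theta\bar f\sin\theta'\,d\theta'\Big)\partial_\theta+\Big(\int_0^\varphi(f-\bar f)\,d\varphi'\Big)\partial_\varphi$$
is negligible, is supported in the band, and satisfies $\operatorname{div}V_1=f$.

The densities $\varrho_t=(1-t)y^2+t\tilde y^2$ obey $\partial_t\varrho_t+\operatorname{div}V_1=0$. Let $\Theta$ be the time-one map of the field $V_1/\varrho_t$, and let $J_\Theta$ be its Jacobian. Then $(\tilde y\circ\Theta)^2J_\Theta=y^2$. So the orthogonal operator $Tg=J_\Theta^{1/2}\,g\circ\Theta$ takes $\tilde y$ to $y$.

The map $\Theta$ is the identity outside the band and differs negligibly from the identity. The operator $L=T\tilde LT^{-1}$ is a real symmetric differential operator of second order. It therefore has the form (1.2), with negligible $a,q$ supported in the band. Take $n=\lceil C\ln(1/h)\rceil$ with $C$ large. Then $L\in\mathcal L_h$ and $\|T\tilde x-\tilde x\|\le h$. Since $A_LT\tilde x=y$, the functions $x,T\tilde x$ form an indistinguishable pair. Their distance is at least $\psi(N)-h\ge c\psi(\ln(1/h))$, by (3.1). □

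## 4 The Wave Observation Method

In this section we assume (G) and take $W=w+\tau^\beta$ with $\beta\ge1$. We first recover, on $\omega$, a wave generated by the solution. For this we use only multipliers covered by Lemma 1, so the operator error has no effect on the unstable step. We then invert the wave observation by (2.1), which is a stable step.

Consider the Mittag-Leffler function
$$\Phi(\tau)=\sum_{j=0}^\infty\frac{\tau^{2j}}{\Gamma(1+2j/\beta)}.$$
In a sector around the positive half-axis, $\Phi(\tau)=\frac\beta2e^{\tau^\beta}+O(1)$. For $\beta>1$ see [4, Chapter 3]; for $\beta=1$ we have $\Phi=\cosh$. Hence $\mu=\Phi e^{-W}$ satisfies $c\le\mu\le C$ on $[0,\infty)$. By the Cauchy estimates, $\mu$ differs from a constant by a function in $H^2(1/2,\infty)$.

**Lemma 7.** *For every large integer $n$ there are even continuous integrable functions $b_s$, depending continuously on $s\in[0,S]$, whose Fourier transforms are supported in $[-s_0,s_0]$ and which satisfy*
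$$|b_s(\tau)|\le C^nn^{2n(1-1/\beta)},\tag{4.1}$$
$$|b_s(\tau)e^{-W(\tau)}-\mu(\tau)\cos s\tau|\le\begin{cases}Ce^{-cn},&0\le\tau\le n^{1/\beta}/2,\\ C,&\tau>n^{1/\beta}/2.\end{cases}\tag{4.2}$$

*Proof.* We take $b_s=\Phi_nQ_s\varkappa$ and construct the three factors in turn.

1) Let $\Phi_n$ be the sum of the terms of $\Phi$ with $j\le n$, and put $\mu_n=\Phi_ne^{-W}$. Comparing terms gives
$$0\le\Phi(\tau)-\Phi_n(\tau)\le4^{-n}\Phi(2\tau),\qquad\Phi_n(\tau)\le4^n\Phi(\tau/2).$$
Therefore, for $\tau\ge0$,
$$0\le\mu_n\le\mu,\qquad\mu_n\le C4^ne^{-\tau/2},\qquad\mu-\mu_n\le C(e/4)^n\ \text{ if }\tau\le n^{1/\beta}/2.\tag{4.3}$$
Since $\Phi_n$ has non-negative coefficients and $\Phi_n(n^{1/\beta})\le Ce^n$, we also have
$$\Phi_n(\tau)\le Ce^nn^{2n(1-1/\beta)}(1+|\tau|/n)^{2n}.\tag{4.4}$$

2) For $|\zeta|<1$ expand
$$\cos\Big(\frac{2\tau}\pi\operatorname{artanh}\zeta\Big)=\sum_{j\ge0}g_j(\tau)\zeta^j.$$
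Each $g_j$ is an even polynomial of degree at most $j$. As $|\operatorname{Im}\operatorname{artanh}\zeta|<\pi/4$, the Cauchy estimate gives $|g_j(\tau)|\le e^{|\tau|/2}$ for real $\tau$. Fix an integer $J$ with $\tanh^J(\pi S/2)\le1/8$, and put
$$Q_s(\tau)=\sum_{j\le Jn}g_j(\tau)\tanh^j(\pi s/2).$$
Then
$$|Q_s(\tau)-\cos s\tau|\le C8^{-n}e^{|\tau|/2}.\tag{4.5}$$
In particular, $|Q_s|\le Ce^{n/2}$ on $[-n,n]$. The Chebyshev bound for a polynomial outside an interval gives
$$|Q_s(\tau)|\le C^n(1+|\tau|/n)^{Jn}.\tag{4.6}$$

3) Let $m=2(J+2)n$. Let $\varkappa$ be the convolution of $1_{[-n,n]}$ with the probability density
$$d_m\Big(\frac{\sin(s_0\tau/m)}{s_0\tau/m}\Big)^m.$$
The normalizing factors $d_m$ are bounded, because the $m$-th power tends to $1$ uniformly on $[-1,1]$. The Fourier transform of $\varkappa$ is supported in $[-s_0,s_0]$, and $0\le\varkappa\le1$. The function $|\sin u/u|$ is at most $2/(1+|u|)$, and it stays away from $1$ outside any neighbourhood of zero. Since $m/n$ is fixed, this gives
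$$1-\varkappa(\tau)\le Ce^{-cn}\ \text{ for }|\tau|\le n/2,\qquad\varkappa(\tau)\le C^n(1+|\tau|/n)^{-m}\ \text{ for all }\tau.\tag{4.7}$$

By (4.4), (4.6) and (4.7), $b_s$ is integrable and satisfies (4.1). Multiplication by a polynomial does not enlarge the support of the Fourier transform. Finally, (4.3) and (4.5) give
$$b_se^{-W}=\varkappa\mu_n\cos s\tau+O(2^{-n})$$
uniformly for $\tau\ge0$. Together with (4.3) and (4.7), this proves (4.2). □

By (2.1), the operator $\mathcal G=\int_0^S\cos(sB_0)1_\omega\cos(sB_0)\,ds$ has a bounded inverse. We define the approximate solution by
$$x_n^\delta=\mu(B_0)^{-1}\mathcal G^{-1}\int_0^S\cos(sB_0)\,1_\omega\,b_s(B_0)y_\delta\,ds.\tag{4.8}$$

**Theorem 1.** *Assume (G) and (1.3) with $\beta\ge1$. If $L\in\mathcal L_h$, $x\in M^K_{p,\rho}(A_L)$ and $\|A_Lx-y_\delta\|\le\delta$, then for all large $n$*
$$\|x-x_n^\delta\|\le C\Big((\ln_{K-1}n)^{-p}+\Omega(h)+\delta\,C^nn^{2n(1-1/\beta)}\Big).\tag{4.9}$$

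*Proof.* If $b_s(B_0)y_\delta$ in (4.8) is replaced by $\cos(sB_0)\mu(B_0)x$, the result is $x$. It therefore suffices to estimate the difference of these two functions on $\omega$, uniformly in $s\in[0,S]$. By Lemma 1, on $\omega$ this difference equals
$$\begin{aligned}&b_s(B_0)(y_\delta-A_Lx)+\big(b_s(B)e^{-W(B)}-\mu(B)\cos(sB)\big)x\\&\quad+(\cos(sB)-\cos(sB_0))\mu(B)x+\cos(sB_0)(\mu(B)-\mu(B_0))x.\end{aligned}$$
The first term is estimated by (4.1). By (4.2), the norm of the second is at most
$$C\big(e^{-cn}+\psi(n^{1/\beta}/2)\big)\le C(\ln_{K-1}n)^{-p}.$$
Since $\mu$ is bounded, (2.3) bounds the third by $C\Omega(h)$. The same bound for the fourth follows from (2.4). □

For $\delta>0$ we choose
$$n=\lfloor c_0\ln(1/\delta)\rfloor\ \text{ if }\beta=1,\qquad n=\Big\lfloor\frac{c_0\ln(1/\delta)}{\ln\ln(1/\delta)}\Big\rfloor\ \text{ if }\beta>1.\tag{4.10}$$
Here $c_0$ is so small that the right-hand side of (4.1) is at most $\delta^{-1/2}$. It depends only on $W,S,s_0$. Thus the method is linear and uses none of $h,p,K,\rho$.

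## 5 The Main Results

We first record the standard lower bound in $\delta$. Take $e,N$ from (F1) with $W(R)=\ln(\rho/\delta)$. Both solutions $\pm\rho\psi(N)e$ are compatible with $L=L_0$ and $y_\delta=0$. Hence
$$E(h,\delta)\ge c\Lambda(\delta).\tag{5.1}$$

**Theorem 2.** *If (Q) fails or $D=\Sigma$, then $E(h,\delta)\asymp\Lambda(h+\delta)$.*

*Proof.* Lemma 4 and (5.1) give the lower bound. Since $\|A-A_0\|\le Ch$, Theorem 1 of [15] bounds the error of the Tikhonov method by $C(\Lambda(\alpha)+(h+\delta)/\sqrt\alpha)$. Taking $\alpha=h+\delta$ gives the upper bound. □

**Theorem 3.** *Assume (Q).*

a) *If (G) holds, then $E(h,0)\asymp\Omega(h)$.*

b) *If $D\ne\Sigma$, then $E(h,0)\le C\psi(\ln(1/h))$. This order is exact if, in addition, $\Sigma=\mathbb S^2$, $D$ contains a neighbourhood of the equator, and $W(\tau)\ge\tau$.*

*Proof.* The lower bounds are Lemmas 5 and 6. For the upper bounds, consider a method that returns any solution compatible with the data. It suffices to estimate $\|x_1-x_2\|$ when $x_i\in M^K_{p,\rho}(A_{L_i})$, $L_i\in\mathcal L_h$ and $A_{L_1}x_1=A_{L_2}x_2$.

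a) By Lemma 3, $\cos(sB_1)x_1=\cos(sB_2)x_2$ on $\omega$ for all $s$. Then (2.3) gives
$$\|1_\omega\cos(sB_0)(x_1-x_2)\|\le C\Omega(h),\qquad0\le s\le S.$$
Now apply (2.1).

b) Fix a smooth function $F$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $F_N(\tau)=F(\tau/N)$ for $N\ge1$. By (2.5), $\|F_N(B_i)-F_N(B_0)\|\le ChN^3$. Lemma 3 therefore gives
$$\|1_\omega F_N(B_0)(x_1-x_2)\|\le ChN^3.$$
Using (2.2) and $\|x_i-F_N(B_i)x_i\|\le\rho\psi(N)$, we obtain
$$\|x_1-x_2\|\le2\rho\psi(N)+Che^{CN}.$$
Take $N=c\ln(1/h)$ with $c$ small, and use (3.1). □

**Theorem 4.** *Assume (G) and (1.3) with $\beta\ge1$, and let $\delta>0$. If $\beta=1$ or $K\ge2$, then*
$$E(h,\delta)\asymp\begin{cases}\ln^{-p}(1/\delta)+h^{\min(1,p)},&K=1,\ \beta=1,\\[2pt](\ln_K(1/\delta))^{-p}+(\ln_{K-1}(1/h))^{-p},&K\ge2.\end{cases}$$
*If $K=1$ and $\beta>1$, then*
$$c\Big(\ln^{-p}\frac1\delta+h^{\min(1,\beta p)}\Big)\le E(h,\delta)\le C\Big(\Big(\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\Big)^p+h^{\min(1,\beta p)}\Big).$$
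*All these upper bounds are attained by the method (4.8), (4.10).*

*Proof.* Substitute (4.10) into (4.9). The last term is at most $C\sqrt\delta$, and $\ln_{K-1}n\asymp\ln_K(1/\delta)$ if $\beta=1$ or $K\ge2$. Together with (1.4), this gives the upper bounds. The lower bounds follow from Lemma 5 and (5.1). □

Finally, we show that replacing the balancing principle by another rule cannot produce this improvement.

**Theorem 5.** *For all $W$ and $D$ as in Section 1 and all small $h>0$, there are $L\in\mathcal L_h$ and $x\in M^K_{p,\rho}(A_L)$ such that the Tikhonov approximations $x_\alpha=(\alpha I+A_0^2)^{-1}A_0y$, computed from the exact right-hand side $y=A_Lx$, satisfy*
$$\inf_{\alpha>0}\|x-x_\alpha\|\ge c\Lambda(h).$$
*The same bound holds if $A_0$ is truncated at an arbitrary frequency.*

*Proof.* Take $\chi,e,N$ as in the proof of Lemma 4, so that $e^{W(N)}\ge h^{-4}$ and $N=h^{-o(1)}$. Put $g=h^2\chi e$. Then $\|g\|_{C^{r+2}}=o(h)$, and we take $L=L_0+q$ from (3.3).

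Define $R'>N$ by $W(R')=2W(N)+\ln(1/h)$. By (F1), $B_0$ has a frequency in $(3R',6R']$. Since $\|L-L_0\|\le h$, the operator $B$ has a frequency $N'\in[2R',7R']$. Let $e'$ be a corresponding normalized eigenfunction, and put
$$x=1+g+\psi(N')e',\qquad y=\sigma(1+g)+\psi(N')e^{-W(N')}e'.$$
We have $W(N')\le C\ln(1/h)$, so $\psi(N')\ge c\Lambda(h)$. Also $\|\psi(B)^{-1}x\|\le C$. By scaling, it suffices to prove the bound for this $x$.

Let $\Pi$ be the spectral projection of $B_0$ onto $(R',\infty)$. The identity $(L_0-N'^2)e'=-qe'$ gives $\|(I-\Pi)e'\|\le1/2$. Hence
$$\|\Pi x\|\ge\psi(N')/2-Ch^2.$$

If $\alpha\ge e^{-2W(N)}$, then $\|\Pi x_\alpha\|\le\alpha^{-1}e^{-W(R')}\|y\|\le Ch$, and the bound follows.

If $\alpha<e^{-2W(N)}$, then
$$(x_\alpha,e)=\frac{e^{-W(N)}}{\alpha+e^{-2W(N)}}(y,e)\ge\tfrac12h^{-4}(ch^2-h^9).$$
This tends to infinity as $h\to0$, while $\|x\|\le C$.

A truncation that retains the frequency $N$ affects neither estimate. A truncation that removes it gives $\Pi x_\alpha=0$. □

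*Remark 1.* By Theorem 5, the order (1.1) is exact for the Tikhonov method even when the operator error is a smooth potential supported in a fixed, arbitrarily small ball. By Theorem 2, it is also the best order among all methods when (Q) fails. For the backward heat problem with $K=1$, $p\ge1/2$, $\delta=0$ and $D$ satisfying (G), the optimal error has order $h$, whereas the Tikhonov method gives only $\ln^{-p}(1/h)$.

*Remark 2.* Let $\beta=K=1$, $\delta=0$, and let $D$ be a cap on $\mathbb S^2$. By Theorem 3, the optimal error has order $h^{\min(1,p)}$ if the cap is smaller than a hemisphere, and order $\ln^{-p}(1/h)$ if it is larger. Thus (G) cannot be omitted. None of the orders obtained depends on the smoothness $r$ of the coefficient error.

*Remark 3.* For $K=1$ and $\beta>1$, the bounds of Theorem 4 differ by the factor $(\ln\ln(1/\delta))^p$ in the term containing $\delta$. We have not determined whether this factor is necessary. The term containing $h$ is exact in this case too.
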